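# The Noise Exponent of Non-Negative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a well designed matrix, non-negative least squares (NNLS) recovers $s$-sparse non-negative vectors in $\mathbb R^n$ from $m=O(s)$ measurements. We study the resulting noise amplification for the best matrix and a typical support. To reach amplification $(n/s)^{1/r+o(1)}$, with $r$ a positive integer, the best decoder needs $(r+1)s$ measurements to leading order, and NNLS needs $(2r+1)s$. For fixed $m>2s$, the optimal amplification of NNLS is $n^{2/d+o(1)}$ with $d=\lfloor (m-1)/s\rfloor-1$. The exponent is thus a staircase whose first step is the classical threshold $m=2s+1$.

## I. INTRODUCTION

A sparse non-negative vector can often be recovered by least squares over the orthant, with no penalty term and no estimate of the noise level. Slawski and Hein [3] and Kueng and Jung [2] found conditions under which this decoder performs as well as $\ell_1$ methods. Shadmi, Jung and Caire [1] verified such conditions for subgaussian matrices with a constant bias. Their guarantee has bounded noise amplification and uses $m\gtrsim s\log(n/s)$ measurements.

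Without noise, far fewer measurements suffice. Donoho and Tanner [4] and Fuchs [5] showed that $2s+1$ moments determine the signal among all non-negative vectors. Zarucha and Jung [6] proved robustness at this minimal rate. This leaves open how small the robustness constant can be, and whether NNLS loses anything against exhaustive search.

For low-pass Fourier measurements, Morgenshtern and Candès [7] gave an upper bound for convex recovery and a lower bound for all decoders. Their bounds differ by one power of the super-resolution factor. For the related problem of top-$s$ retrieval, Bangachev et al. [8] obtained inverse polynomial margin in dimension $O(s^2)$. The known converses for arbitrary matrices [8], [9] are packing bounds, which do not distinguish between decoders. For $s=1$, the answer is essentially the polytope approximation rate of Dudley [10] and Bronshtein and Ivanov [11].

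**Our contribution:** We prove converses that are specific to NNLS and hold for every matrix. We match them by a construction in which the constant bias is supplemented by a quadratic one. Informally:

**Theorem 1.** *Consider adversarial noise, a typical support, and the best matrix with columns of norm at most one.*

1. *Let $s$ and $n/s$ grow, and let $r\ge1$ be an integer. The threshold for amplification $(n/s)^{1/r+o(1)}$ is $m/s=r+1$ for the best decoder and $m/s=2r+1$ for NNLS.*
2. *Let $m>2s$ be fixed. The amplification of NNLS is $n^{2/d+o(1)}$, where $d=\lfloor (m-1)/s\rfloor-1$.*

Theorem 6 in Section III-D is the precise version. By the first part, NNLS needs exactly twice the redundancy $m-s$. By the second, extra measurements improve its exponent only in batches of $s$.

The batch size has a simple explanation. A hyperplane tangent to a $d$-dimensional manifold at $s$ points must satisfy $(d+1)s$ conditions, a count familiar from neighborly embeddings [12]. We show that no arrangement of the columns, however irregular, beats this count.

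## II. SYSTEM MODEL AND OBJECTIVES

We observe $y=Ax_0+e$, where $x_0\in\mathbb R^n_+$ and the columns of $A\in\mathbb R^{m\times n}$ satisfy $\|a_j\|_2\le1$. NNLS returns any
$$\hat x\in\arg\min_{x\ge0}\|y-Ax\|_2 .$$
Put $R=n/s$. We consider two regimes:

- **(G)** growing sparsity: $s\to\infty$, $R\to\infty$ and $m/s\to K\in(1,\infty)$;
- **(F)** fixed sparsity: $m,s$ are fixed and $n\to\infty$.

### A. Noise Amplification

**Definition 1.** Let $\mathcal S$ be a non-empty family of $s$-subsets of $[n]$. A vector $x_0\ge0$ is *admissible* if its support is contained in a member of $\mathcal S$. A decoder has *amplification* $\kappa$ on $\mathcal S$ if
$$\|\hat x-x_0\|_2\le\kappa\|e\|_2$$
for all admissible $x_0$ and all $e$.

Let $\kappa_{\rm NNLS}$ be the infimum of the amplification of NNLS over all $A$ and all $\mathcal S$ with $|\mathcal S|\ge\frac12\binom ns$. Define $\kappa_{\rm opt}$ in the same way, minimizing also over decoders.

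Lower bounds on these quantities apply in particular to uniform recovery.

### B. Certificates for NNLS

**Lemma 1.** *(a) NNLS has amplification $\kappa$ on $\mathcal S$ if and only if*
$$\|v\|_2\le\kappa\|Av\|_2\quad\text{whenever $v\ge0$ outside some $S\in\mathcal S$}.\tag{1}$$
*(b) In that case, for every $S\in\mathcal S$ there is $z_S\in\mathbb R^m$ with*
$$\|z_S\|_2\le\kappa\sqrt s,\qquad \langle a_j,z_S\rangle=-1\ \ (j\in S),\qquad\langle a_j,z_S\rangle\ge0\ \ (j\notin S).\tag{2}$$
*(c) If some decoder has amplification $\kappa$, then*
$$\|x-x'\|_2\le\kappa\|A(x-x')\|_2\quad\text{for all admissible }x,x'.\tag{3}$$
*Conversely, (3) gives a decoder with amplification $2\kappa$.*

*Proof.* (a) The point $A\hat x$ is the projection of $y$ onto a closed convex cone containing $Ax_0$. Hence $\|A(\hat x-x_0)\|_2\le\|e\|_2$, and (1) suffices. Conversely, take $x_0=v^-$ and $e=Av$. Then $v^+$ is a minimizer.

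(b) On the cone $\{v:v_{S^c}\ge0\}$ we have $\kappa\sqrt s\|Av\|_2+\sum_{j\in S}v_j\ge0$. By the minimax theorem, a single $z_S$ of norm at most $\kappa\sqrt s$ satisfies $\langle A^Tz_S+\mathbf 1_S,v\rangle\ge0$ on the whole cone. This is (2).

(c) On input $Ax'$ the decoder must return $x'$, which gives (3). For the converse, minimize the residual over admissible vectors. ∎

Each of (1) and (3) implies $\kappa\ge1$ and $\sigma_{\min}(A_S)\ge1/\kappa$ for $S\in\mathcal S$.

### C. Two Known Tools

**Theorem 2** (Marcus, Spielman and Srivastava [13, Cor. 1.5]). *Suppose $\sum_iu_iu_i^T\preceq I$ and $\|u_i\|_2^2\le\theta$. For every integer $J\ge1$, the indices can be split into parts $I_1,\dots,I_J$ with $\|\sum_{i\in I_l}u_iu_i^T\|\le(J^{-1/2}+\sqrt\theta)^2$ for all $l$.*

The cited statement assumes that the sum equals $I$. Appending short vectors gives the form above.

**Lemma 2.** *For $1\le k\le n$ there is a matrix $G$ with $O(k\log(en/k))$ rows such that*
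$$\|Gv\|_2\le C\big(\|v\|_2+\|v\|_1/\sqrt k\big)\quad\text{for all }v,$$
*and $\|v\|_2\le C\|Gv\|_2$ whenever $v$ has at most $k$ negative entries.*

*Proof.* This is the mechanism of [1], [2]. Take a matrix with restricted isometry constant $\delta_{2k}\le1/2$ and append the row $\mathbf 1^T/\sqrt k$. The first bound follows by splitting $v$ into blocks of $k$ entries of decreasing size. The second is [14, Thms. 6.13 and 4.25], applied to the pair $v^+,v^-$. ∎

## III. MAIN RESULTS

### A. A Quadratic Bias

Fix integers $d,k,Q\ge1$ and $0<\eta\le1/k$. Write the points of the grid $\{0,1/Q,\dots,(Q-1)/Q\}^d$ as $(t,u)$ with $u\in\mathbb R^{d-1}$. Let $B$ be the matrix with columns
$$\Big((t^l)_{0\le l<2k},\ \ (t^lu)_{0\le l<k},\ \ t^{2k}+\|u\|_2^2\Big)\in\mathbb R^{(d+1)k+1}.$$
Call a set of grid points *separated* if it has at most $k$ points and their $t$-coordinates are pairwise at least $\eta$ apart. Below, $\Xi$ denotes a factor of the form $(2/\eta)^{C_dk}$, which may change from line to line.

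**Lemma 3.** *Let $S,S'$ be separated.*

*(a) If $v\ge0$ outside $S$, then $\|v\|_1\le\Xi Q^2\|Bv\|_2$.*

*(b) If $v$ is supported in $S\cup S'$, then $\|v\|_1\le\Xi Q\|Bv\|_2$.*

*Proof.* Pad $S$ to exactly $k$ points $(t_i,u_i)$, using $\eta$-separated dummy points with $t_i\in[2,3]$ and $u_i=0$. Let $\ell_i$ be the Lagrange polynomials of the $t_i$, and put
$$p(t)=\prod_i(t-t_i),\qquad q(t)=\sum_iu_i\ell_i(t).$$
Their coefficients are bounded by $\Xi$. The map $F(t,u)=(p(t),u-q(t))$ vanishes on $S$.

At every other grid point, some component of $F$ has modulus at least $1/(\Xi Q)$. Indeed, if $t$ is not a node, then $|p(t)|\ge Q^{-1}(\eta/2)^{k-1}$. If $t=t_i$, then $u-q(t)=u-u_i\ne0$.

(a) The function $f=\|F\|_2^2$ equals $t^{2k}+\|u\|_2^2-2\langle u,q(t)\rangle$ plus a polynomial in $t$ of degree below $2k$. It is therefore a combination of the rows of $B$, with coefficient norm at most $\Xi$. Thus
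$$\|v_{S^c}\|_1\le\Xi Q^2\langle f,v\rangle\le\Xi Q^2\|Bv\|_2.$$

(b) Let $j\in S'\setminus S$. Multiply a component of $F$ that is large at $j$ by the Lagrange polynomial of $S'$ belonging to $j$. The product is a combination of the rows of $B$, with coefficient norm at most $\Xi$. It vanishes on $(S\cup S')\setminus\{j\}$. Hence $|v_j|\le\Xi Q\|Bv\|_2$.

In both cases, the entries on $S$ are bounded through $v_i=\langle\ell_i,v\rangle-\sum_{j\notin S}\ell_i(t_j)v_j$. ∎

**Theorem 3.** *Let $d\ge1$ be an integer. Assume $m\ge(d+1)s+1$ in regime (F), or $K>d+1$ in regime (G). Then*
$$\kappa_{\rm NNLS}\le R^{2/d+o(1)},\qquad\kappa_{\rm opt}\le R^{1/d+o(1)}.$$
*One matrix attains both bounds on a fraction $1-o(1)$ of all supports.*

*Proof.* In regime (F), take $k=s$, $\eta=1/\log n$ and $Q=\lceil n^{1/d}\rceil$. Choose $n$ grid points, using the values of $t$ as evenly as possible. A random support is separated with probability $1-O(\eta+1/Q)$. Lemmas 1 and 3 give the claim after rescaling the matrix by a constant.

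In regime (G), fix $\epsilon>0$ with $(1+\epsilon)(d+1)<K$. Put
$$L=\log R,\quad b=\lceil s/\sqrt L\rceil,\quad k=\lceil(1+\epsilon)s/b\rceil,\quad\eta=L^{-6},\quad Q=\big\lceil\lceil n/b\rceil^{1/d}\big\rceil .$$
Then $s/b\to\infty$, $k=O(\sqrt L)$, $\Xi=R^{o(1)}$ and $Q=R^{1/d+o(1)}$. Split $[n]$ evenly into $b$ buckets and place each bucket on the grid as above. Let $A_1$ apply $B$ to each bucket separately.

Call a bucket *bad* for $S$ if its part of $S$ is not separated. Draw $S$ uniformly and condition on $j\in S$. The bucket of $j$ receives more than $k$ points with probability at most $e^{-c\sqrt L}$. This is trivial for $b=1$. Otherwise $s/b\ge\sqrt L/2$, and it is the hypergeometric Chernoff bound. The expected number of pairs in this bucket with $t$-distance below $\eta$ is $O(k^2(\eta+1/Q))=O(L^{-5})$.

By Markov's inequality, a fraction $1-o(1)$ of the supports have at most $sL^{-4}$ points in bad buckets. Let $\mathcal S$ consist of these supports. For $S,S'\in\mathcal S$, the buckets that are bad for either set contain at most $2(k+1)sL^{-4}$ points of $S\cup S'$. They therefore contain at most $s'=\lfloor s/L^2\rfloor$ such points.

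If $s'=0$, there are no bad buckets and $A=A_1$ suffices. Otherwise, let $A$ stack $A_1$ and the matrix $G$ of Lemma 2 for sparsity $s'$. The latter has $o(s)$ rows, so $A$ has at most $m$ rows.

For $v$ as in (1), write $v=v^g+v^b$ for its parts on good and bad buckets. Lemma 3(a) gives
$$\|v^g\|_2+\|v^g\|_1/\sqrt b\le\Xi Q^2\|A_1v\|_2 .$$
Since $b/s'\le2L^2$, Lemma 2 gives
$$\|v^b\|_2\le C(\|Gv\|_2+\|Gv^g\|_2)\le CL\,\Xi Q^2\|Av\|_2 .$$
This proves (1). The same argument with Lemma 3(b) proves (3), with $Q$ in place of $Q^2$. Normalizing the columns costs a factor $O(\sqrt k)$. ∎

### B. The Converse for Growing Sparsity

The first step uses Minty's parametrization of monotone operators [15]. It turns amplification $\kappa$ for NNLS into a packing at scale $\kappa^{-1/2}$.

**Lemma 4.** *Suppose a decoder has amplification $\kappa$ on $\mathcal S$. Put $h=1/\kappa$, or $h=\kappa^{-1/2}$ if the decoder is NNLS. There are vectors $c_S$ with $\|c_S\|_2\le\sqrt s$ such that*
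$$\|(Ax-c_S)-(Ax'-c_{S'})\|_2\ge h\sqrt{|S\setminus S'|}\tag{4}$$
*whenever $x,x'$ have supports $S,S'\in\mathcal S$ and all their non-zero entries are at least one.*

*Proof.* For a general decoder, take $c_S=0$ and use (3). For NNLS, take $c_S=z_S/\kappa$. By (2),
$$\langle A(x-x'),z_{S'}-z_S\rangle\ge\sum_{S\setminus S'}x_j+\sum_{S'\setminus S}x'_j\ge2|S\setminus S'|.$$
Now use $\|\alpha+\beta\|_2^2\ge4\langle\alpha,\beta\rangle$. ∎

We next show that the signal amplitudes occupy $s$ of the $m$ dimensions. The difficulty is that $A_S$ may be badly conditioned in a way that depends on $S$. We correct this by a Forster-type scaling [16], and use Theorem 2 to make the scaling common to many supports.

**Theorem 4.** *In regime (G),*
$$\kappa_{\rm NNLS}\ge R^{2/(K-1)-o(1)},\qquad\kappa_{\rm opt}\ge R^{1/(K-1)-o(1)}.$$

*Proof.* Let $|\mathcal S|\ge\frac12\binom ns$ and let $h$ be as in Lemma 4. In both cases $\sigma_{\min}(A_S)\ge h^2$. We must show $1/h\ge R^{1/(K-1)-o(1)}$, so we may assume $h\ge R^{-1/(K-1)}$. Fix $\epsilon\in(0,1/4)$. Constants may depend on $\epsilon$ and $K$.

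*Step 1: weights.* For $S\in\mathcal S$, choose $w\in[1,W]^S$, with $W=1/(\epsilon h^4)$, to maximize
$$(1-\epsilon)\sum_{i\in S}\log w_i-\log\det E_S,\qquad E_S=I+\sum_{i\in S}w_ia_ia_i^T .$$
We have
$$w_ia_i^TE_S^{-1}a_i=\frac{w_iq_i}{1+w_iq_i},\qquad q_i=a_i^T(E_S-w_ia_ia_i^T)^{-1}a_i\in[h^4,1].$$
The lower bound on $q_i$ holds because $a_i$ is at distance at least $h^2$ from the span of the other columns of $A_S$. The displayed fraction is at most $1/2$ at $w_i=1$ and exceeds $1-\epsilon$ at $w_i=W$. The maximizer is therefore interior, and
$$w_ia_i^TE_S^{-1}a_i=1-\epsilon\qquad(i\in S).\tag{5}$$

Let $\sigma_1,\dots,\sigma_s\ge h^4$ be the non-zero eigenvalues of $E_S-I$. Summing (5) gives $\sum_i1/(1+\sigma_i)=\epsilon s$. So at most $2\epsilon s$ of them are below one. The parallelepiped
$$P_S=\Big\{\sum_{i\in S}\xi_i\sqrt{w_i}\,a_i:\ \xi\in[1,2]^S\Big\}$$
therefore satisfies
$$\operatorname{vol}_sP_S=\prod_i\sqrt{\sigma_i}\ge2^{-s}h^{4\epsilon s}\sqrt{\det E_S}.\tag{6}$$

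*Step 2: paving.* Apply Theorem 2 to the vectors $\sqrt{w_i}E_S^{-1/2}a_i$, with $J=\lceil16/\epsilon^2\rceil$. By (5), $S$ splits into $J$ parts $I_l$ with
$$E_S-\sum_{i\in I_l}w_ia_ia_i^T\succeq\frac\epsilon4E_S .\tag{7}$$

*Step 3: a common ellipsoid.* List each $S$ in all $s!$ orders. This gives at least $2^{-s-1}n^s$ tuples. For each position of a tuple, record the index of its part and the value $\lfloor\log_2w_i\rfloor$. There are $(O(\log R))^s=R^{o(s)}$ possible records. Keep the tuples with the most frequent record. Their number is $\beta n^s$, with $\beta=R^{-o(s)}$, and the parts $I_l$ are now fixed sets of positions.

An *$l$-fiber* is a maximal set of kept tuples that agree outside $I_l$. Repeatedly delete any $l$-fiber with fewer than $\beta n^{|I_l|}/(2J)$ members. There are at most $n^{s-|I_l|}$ such fibers for each $l$, so at most half of the tuples are deleted.

Start from a surviving tuple, with matrix $E_0$. Move within a $1$-fiber, then within a $2$-fiber, and so on up to $J$. The endpoint determines all the moves, so there are at least $(\beta/2J)^Jn^s$ endpoints. They represent a family $\mathcal S'\subset\mathcal S$ of at least $R^{s-o(s)}$ sets.

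Two tuples in an $l$-fiber have the same columns outside $I_l$, with weights within a factor two. By (7), their matrices satisfy $E_{S'}\preceq(8/\epsilon)E_S$. Hence, with $\Lambda=(8/\epsilon)^J$,
$$\Lambda^{-1}E_0\preceq E_S\preceq\Lambda E_0\qquad(S\in\mathcal S').\tag{8}$$

*Step 4: packing.* For $S\in\mathcal S'$ put
$$T_S=P_S-c_S+\{g:\ A_S^Tg=0,\ \|g\|_2\le\tfrac12h\sqrt{\epsilon s}\}.$$
Every $y\in T_S$ has $\|E_S^{-1/2}y\|_2\le4\sqrt s$. By (8), all the $T_S$ lie in one ellipsoid of volume $e^{O(s)}\sqrt{\det E_0}$. By (6) and (8),
$$\operatorname{vol}_mT_S\ge e^{-O(s)}h^{m-s+4\epsilon s}\sqrt{\det E_0}.$$
By (4), $T_S$ meets $T_{S'}$ only if $|S\setminus S'|\le\epsilon s$. Each point is therefore covered at most $2^s(eR/\epsilon)^{\epsilon s}$ times. Comparing volumes gives
$$R^{s-o(s)}h^{m-s+4\epsilon s}\le e^{O(s)}R^{\epsilon s}.$$
Thus $\log(1/h)/\log R\ge(1-\epsilon)/(K-1+4\epsilon)-o(1)$. Let $\epsilon\to0$. ∎

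### C. The Converse for Fixed Sparsity

The volume argument gives an exponent that varies continuously with $m/s$. To obtain the staircase, we examine the certificates one scale at a time.

**Definition 2.** A *system* with $s$ blocks and height $\Gamma$ consists of disjoint finite sets $X_1,\dots,X_s$, a non-empty family $\mathcal S\subset X_1\times\dots\times X_s$, and functions $f_S:\bigcup_iX_i\to[0,\Gamma]$ for $S\in\mathcal S$. We require $f_S\le1$ on $S$ and $f_S\ge2$ elsewhere.

Its *dimension* is that of the affine hull of the $f_S$. A *line* in direction $i$ is a maximal set of tuples in $\mathcal S$ that agree outside position $i$. The *degree* $N$ is $|\mathcal S|$ divided by the total number of lines in all directions.

Every system has a non-empty subfamily in which all lines have at least $N$ members. Indeed, repeatedly deleting shorter lines removes fewer than $|\mathcal S|$ tuples.

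The next lemma is a form of the known bounds on Macbeath regions and Hilbert metrics [17], [18]. The Appendix contains a proof.

**Lemma 5.** *Let $d\ge1$ and $0<\lambda\le1$. Let $\mathcal F\subset[0,1]^X$, with $X$ finite, lie within sup-distance $\lambda$ of an affine space of dimension at most $d+1$. In the metric*
$$\varrho(f,f')=\|\log(f+\lambda)-\log(f'+\lambda)\|_\infty,$$
*$\mathcal F$ is covered by $C_d\lambda^{-d/2}$ balls of radius $\log(12(d+2))$ centered in $\mathcal F$.*

**Theorem 5.** *Let $d\ge1$. A system with $s$ blocks, height $\Gamma\ge2$ and dimension below $(d+2)s$ has degree*
$$N\le\Gamma^{d/2}\exp\big(C_{d,s}\sqrt{\log\Gamma}\big).$$

*Proof.* Constants depend only on $d$ and the initial value of $s$. Put $\lambda=\exp(-\sqrt{\log\Gamma})$. By increasing $\Gamma$ we may assume $\lambda\le1/225$. We transform the system repeatedly while its current height $H$ is at least $1/\lambda$.

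Call a line *thin* if its functions $f_S/H$ lie within sup-distance $\lambda$ of an affine space of dimension at most $d+1$. Call it *thick* otherwise.

*Case 1: at least half of the tuples lie only on thin lines.* Keep these tuples. Choose a maximal $1$-separated subset of their functions $f_S/H$ in the metric $\varrho$. Partition the tuples into classes by assigning each to a center within distance one.

A $\varrho$-ball of bounded radius about $f$ contains $O(1)$ centers. To see this, apply the affine map $g\mapsto(g+\lambda)/(f+\lambda)$. The centers become bounded and separated in the sup-norm, in a space of bounded dimension. By Lemma 5, each thin line therefore meets $O(\lambda^{-d/2})$ classes. Summing the numbers of tuples and lines over the classes, we find a class of degree at least $c\lambda^{d/2}N$.

If $S,S'$ belong to this class and $j\in S'$, then
$$f_S(j)\le e^2(1+\lambda H)\le15\lambda H.$$
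Keep this class and discard the points that its tuples do not use. The new system has height $15\lambda H$, and its dimension has not increased.

*Case 2: otherwise.* For some $i$, a fraction at least $1/(2s)$ of the tuples lie on thick lines in direction $i$. On each such line, choose $d+3$ functions $f_S/H$, each at sup-distance at least $\lambda$ from the affine hull of its predecessors.

By John's theorem, the affine hull of all the $f_S/H$ carries a Euclidean metric equivalent to the sup-metric. The functions lie in a ball of bounded radius. Each chosen simplex has $(d+2)$-dimensional volume at least $c\lambda^{d+2}$. By Crofton's formula, a random flat of codimension $d+2$ meeting the ball meets a given simplex with probability at least $c\lambda^{d+2}$.

Hence one flat meets the simplices of lines that together contain at least $c\lambda^{d+2}|\mathcal S|$ tuples. Keep those tuples, and pass to a subfamily whose lines all have at least $c\lambda^{d+2}N$ members.

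Now delete block $i$. Give each shortened tuple a function from the intersection of its simplex with the flat, multiplied by $H$ and restricted to the other blocks. The inequalities of Definition 2 are preserved by convexity. The new system has degree at least $c\lambda^{d+2}N$ and the same height.

We have removed one block and at least $d+2$ dimensions, so the dimension hypothesis still holds. In particular, Case 2 cannot occur with a single block, because then all lines are thin.

*Termination.* Case 2 occurs fewer than $s$ times. If Case 1 occurs $T$ times, then $(15\lambda)^T\Gamma\ge1$, so $T\le2\sqrt{\log\Gamma}$. At the end $H<1/\lambda$. Distinct tuples have functions at sup-distance at least one, so at most $(3/\lambda)^{(d+2)s}$ tuples remain. Tracing the degree backwards,
$$N\le(C\lambda^{-d/2})^T(C/\lambda)^{2(d+2)s}\le\Gamma^{d/2}\exp\big(O(\sqrt{\log\Gamma})\big).\qquad∎$$

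### D. Main Theorem

**Theorem 6.** *(a) In regime (G), for every integer $1\le d<K-1$,*
$$R^{\frac2{K-1}-o(1)}\le\kappa_{\rm NNLS}\le R^{\frac2d+o(1)},\qquad R^{\frac1{K-1}-o(1)}\le\kappa_{\rm opt}\le R^{\frac1d+o(1)}.$$
*The lower bounds hold for all $K>1$. If $K<2$, then eventually $\kappa_{\rm NNLS}=\infty$.*

*(b) In regime (F), let $d=\lfloor(m-1)/s\rfloor-1$. If $m>2s$, then*
$$\kappa_{\rm NNLS}=n^{2/d+o(1)},\qquad\kappa_{\rm opt}\le n^{1/d+o(1)}.$$
*If $m\le2s$, then eventually $\kappa_{\rm NNLS}=\infty$.*

*Proof.* Theorem 3 gives all the upper bounds, and Theorem 4 gives the lower bounds in (a).

For the lower bound in (b), let NNLS have amplification $\kappa$ on at least half of the supports. A random partition of $[n]$ into $s$ blocks makes a given support a transversal with probability $s!/s^s$. Fix a partition for which at least $cn^s$ members of $\mathcal S$ are transversals.

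The certificates (2) satisfy $1\le\|z_S\|_2\le\kappa\sqrt s$. So at least $cn^s/\log(2\kappa)$ of them have their largest coordinate in the same position, with the same sign, and with modulus in the same interval $(\tau/2,\tau]$. For these supports put
$$\gamma_S=\tau/\|z_S\|_\infty\in[1,2),\qquad f_S=2\cdot\mathbf 1+\gamma_SA^Tz_S .$$
This is a system of height $2+2\kappa\sqrt s$. The vectors $\gamma_Sz_S$ agree in one coordinate, so its dimension is at most $m-1<(d+2)s$. It has at most $sn^{s-1}$ lines, so its degree is at least $cn/\log(2\kappa)$. Theorem 5 gives $\kappa\ge n^{2/d-o(1)}$.

The two remaining claims are classical face counts. By (1), the kernel of $A$ contains no non-zero non-negative vector. We can therefore rescale the columns by positive factors so that they lie in an affine hyperplane. For $S\in\mathcal S$, the barycenter of the columns in $S$ has a unique convex representation. Hence $S$ is the vertex set of a face of their convex hull.

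By McMullen's upper bound theorem [19], a polytope of dimension at most $m-1$ with at most $n$ vertices has at most $2^m\binom n{\lfloor(m-1)/2\rfloor}$ faces of any given dimension, for $n\geq m$. This is $o\big(\binom ns\big)$ when $K<2$ in (G), and when $m\le2s$ in (F). ∎

Taking $d=r$ for the best decoder and $d=2r$ for NNLS in part (a) gives the thresholds of Theorem 1.

## IV. CONCLUSIONS

With $m$ of order $s\log(n/s)$, a constant bias gives NNLS bounded noise amplification [1]. With $m=O(s)$, NNLS pays a price that no choice of matrix removes. At the integer thresholds its noise exponent is exactly twice the optimal one. For fixed sparsity we have determined that exponent for every $m$.

Two questions remain open. For growing $s$, our bounds do not meet between consecutive integer values of $K$. We expect the staircase to persist there, but the constants in Theorem 5 depend on $s$. Also, our matrices handle almost all supports, and the exact exponent for uniform recovery may be larger.

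## APPENDIX

### A. Proof of Lemma 5

It suffices to bound the size of a subset of $\mathcal F$ that is $\log(12(d+2))$-separated. Let $\mathcal L$ be the affine space and $D\le d+1$ its dimension. Replace each $f$ in the subset by some $g\in\mathcal L$ with $\|f-g\|_\infty\le\lambda$. Then $f+\lambda\le g+2\lambda\le3(f+\lambda)$. So any two of these functions can be ordered as $g,g'$ such that
$$\frac{g'(j)+2\lambda}{g(j)+2\lambda}\ge4(D+1)\quad\text{for some }j.\tag{9}$$
We may assume $D\ge1$.

Give $\mathcal L$ a Euclidean metric with $\|\cdot\|_\infty\le|\cdot|\le\sqrt D\|\cdot\|_\infty$. The body
$$P=\{p\in\mathcal L:-2\lambda\le p\le3\}$$
has bounded diameter and contains the ball of radius $\lambda$ about each $g$. Let $\zeta_g$ be the centroid of the polar body $(P-g)^\circ$. Then $|\zeta_g|\le1/\lambda$, and
$$\langle\zeta_g,p-g\rangle\le1\qquad(p\in P).\tag{10}$$

The affine function $\zeta\mapsto1-\langle\zeta,g'-g\rangle$ is non-negative on $(P-g)^\circ$. This polar body contains the functional $v\mapsto-v(j)/(g(j)+2\lambda)$, where the function equals the ratio in (9). At the centroid of a $D$-dimensional convex body, a non-negative affine function is at least $1/(D+1)$ times its maximum. Hence (9) implies
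$$\langle\zeta_g,g-g'\rangle\ge3.\tag{11}$$

By (11), the points with $|\zeta_g|\le1$ are $3$-separated, so there are $O(1)$ of them. Group the others by $|\zeta_g|\in(\tau,2\tau]$, where $\tau=1,2,4,\dots$ and $\tau\le1/\lambda$. Put $\nu_g=\zeta_g/|\zeta_g|$. Within a group, (10) and (11) give
$$\langle\nu_g-\nu_{g'},g-g'\rangle\ge\frac3{2\tau}-\frac1\tau=\frac1{2\tau}.$$
The points $g+\nu_g$ are thus $\sqrt{2/\tau}$-separated. By (10), their distances from $P$ lie in $[1-1/\tau,1]$.

Balls of radius $\frac12\tau^{-1/2}$ about these points are disjoint. They lie in a shell around $P$ whose volume is $O(\tau^{-1/2})$ by Steiner's formula. The group therefore has $O(\tau^{(D-1)/2})=O(\tau^{d/2})$ members. Summing over $\tau$ gives $O(\lambda^{-d/2})$. ∎
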